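# LOW-RANK ORTHOGONAL SUBSPACE RULES FOR ON-LINE PCA AND THEIR LEAST WORST-PAIR TRACKING LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xu's weighted subspace rule, which Tanaka singled out for preserving orthogonality, adjusts $K$ estimated principal components by an update of rank two. We determine how well low-rank rules can track a Gaussian source whose eigenvectors perform a slow isotropic random walk. The rules considered are memoryless, preserve orthogonality, and commute with rotations and sign changes. They may be nonlinear, random, and tuned to the eigenvalues. The loss of a rule is the largest factor, over pairs of components, by which the steady-state mean square crosstalk exceeds its minimum. Xu's rule has loss at least $\sqrt K/4$ for all weights. It is proved that, as $K\to\infty$, the least loss at even rank $r$ is asymptotic to the root $\rho$ of
$$\rho\left(\pi-\arcsin\frac1\rho\right)-\frac\pi2=\frac{2\ln K}{\pi\sqrt r}.$$
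At rank two this is about $(\sqrt2/\pi^2)\ln K$. The bound is attained by modulating the weights at random.

## 1. INTRODUCTION

On-line principal component analysis (PCA) follows the leading $K$ eigenvectors, or principal components (PCs), of the correlation matrix $R=E[xx^T]$ of a signal $x\in\mathbb R^N$. Throughout, $2\le K\le N$, and the eigenvalues satisfy $\lambda_1>\cdots>\lambda_K>\lambda_{K+1}\ge\cdots\ge\lambda_N>0$. We write $\Lambda=\mathrm{diag}[\lambda_1,\dots,\lambda_N]$.

Tanaka [1] placed the weighted rules of Oja *et al.* [2] and Xu [3] in one family, with the updating matrix
$$\Delta W=xx^TWD^{-p}-WW^Txx^TWD^{1-p},$$
where $D^{-1}=\mathrm{diag}[a_1,\dots,a_K]$ and $a_1>\cdots>a_K>0$. He showed that a step of size $\beta$ preserves the manifold $W^TW=D^{-1}$ up to $O(\beta^2)$ only for $p=1$, and he recommended the normalized rule with this exponent. On the manifold the normalized and non-normalized rules agree. In terms of $U=WD^{1/2}$ and $y=U^Tx$, both become Xu's rule
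$$\Delta=xy^TD^{-1}-UD^{-1}yy^T. \tag{1}$$
This is a sum of two outer products for every $K$. In contrast, the update of the hierarchical rule of Oja and Karhunen [4] has rank at least $K-1$. We ask how much tracking accuracy the low rank costs, and how far (1) can be improved while rank and orthogonality are kept.

Error covariances of particular rules were computed by Delmas and Alberge [5], and the effect of the weights was studied in [6]. Minimax bounds for a drifting subspace are given in [7]. These works do not optimize over rules of a given rank.

Our problem turns out to involve the matrix $S_{ij}=\mathrm{sgn}(j-i)$. Its Hadamard multiplier norm [8] and its reciprocal discrepancy [9] grow logarithmically, and its approximate rank is at least of order $\ln^2K$ [10]. Testing a triangular pattern against Hilbert's matrix, as we shall do, is a classical idea [11]. The best random low-rank matrix with a *prescribed* mean, in mean square Frobenius error, is known from [12, 13]. Here the mean is free, and every entry must meet its own error bound. This changes the leading constant, and both our bounds have to treat all scales of $j-i$ together.

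We first introduce modulated rules and verify their stability. We then compute the tracking error of a general rule and show that fixed weights of bounded rank lose a power of $K$. Finally, we find the least loss at each rank. Examples follow, and the proofs are collected in Section 5.

## 2. MODULATED SUBSPACE RULES AND THEIR TRACKING LOSS

Let $U(n)$ be an $N\times K$ matrix with orthonormal columns, updated by
$$U(n+1)=\mathrm{orth}\big[U(n)+\beta\,\Delta(U(n),x(n),\xi(n))\big]. \tag{2}$$
Here $\mathrm{orth}[X]=X(X^TX)^{-1/2}$, and the $\xi(n)$ are i.i.d. auxiliary variables independent of the signal. We call a measurable rule $\Delta$ *admissible* if the following hold.

- **(A1)** $U^T\Delta+\Delta^TU=0$.
- **(A2)** $\Delta(OU\Sigma,Ox,\xi)=O\,\Delta(U,x,\xi)\,\Sigma$ for every orthogonal $O$ and every diagonal $\Sigma$ with entries $\pm1$.
- **(A3)** $\|\Delta(U,x,\xi)\|$ is bounded by a polynomial in $\|x\|$.

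Condition (A1) is the orthogonality property of [1], so that orth only removes a defect of order $\beta^2$. Condition (A2) says that the rule prefers neither a coordinate system nor a sign for any PC.

The *rank* of a rule is the largest rank of $U^T\Delta$. It is even by (A1), and it is at most $r$ whenever $\Delta$ is a sum of $r$ outer products. Rule (1) is admissible and has rank two.

Let $M$ be a bounded random skew-symmetric $K\times K$ matrix, drawn afresh at each step. Put $\hat y_i=y_i/\sqrt{\lambda_i}$, and fix $\mu>0$. We propose the following rule.

- Modulated subspace (MS) rule:
$$\Delta=U\,\mathrm{diag}[\hat y]\,M^T\mathrm{diag}[\hat y]+\mu\,(x-Uy)\,\hat y^T. \tag{3}$$

It is admissible, and its rank is at most that of $M$. The last term is one further outer product, which vanishes when $K=N$.

### 2.1. Stability of the Modulated Rule

For a constant $R$, put $C=U^TRU$ and $\Gamma_{ij}=E[M_{ij}]/\sqrt{\lambda_i\lambda_j}$. With $\circ$ denoting the entrywise product, the mean differential equation of (3) on the manifold $U^TU=I$ is
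$$\frac{dU}{dt}=U(\Gamma^T\circ C)+\mu(I-UU^T)RU\,\mathrm{diag}[\lambda_1^{-1/2},\dots,\lambda_K^{-1/2}]. \tag{4}$$

**Theorem 1** *Suppose that $E[M_{ij}]>0$ for all $i<j$. The fixed points of (4) are the orthonormal frames of eigenvectors of $R$, and every trajectory approaches this set. A fixed point is asymptotically stable if its columns are the $K$ PCs in decreasing order of the eigenvalues. Otherwise it is unstable.*

Stability is thus ensured by the signs of the mean gains alone. Their sizes matter once the source moves.

### 2.2. Error under Slow Drift

We use the random-walk model of tracking theory [14]:
$$x(n)=P(n)\Lambda^{1/2}z(n),\qquad P(n+1)=P(n)e^{\varepsilon B(n)}.$$
The matrix $P(n)=[\phi_1(n),\dots,\phi_N(n)]$ is orthogonal, and $B(n)$ is skew-symmetric. The entries of all $z(n)$, and those of all $B(n)$ above the diagonal, are independent standard Gaussian variables.

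Lag and gradient noise balance when $\beta$ is proportional to $\varepsilon$. We absorb the constant into $\Delta$ and take $\beta=\varepsilon$. The columns of $U$ start at $u_i(0)=\phi_i(0)$. For $i\le K$ and $i<j\le N$, define the steady-state crosstalk
$$e_{ij}=\lim_{t\to\infty}\lim_{\varepsilon\to0}\ \varepsilon^{-1}E\big[(\phi_j^T(n)u_i(n))^2\big]\Big|_{n=\lfloor t/\varepsilon\rfloor}.$$

Let $I_*$ consist of the first $K$ columns of the identity, and let $\Delta^\circ=\Delta(I_*,\Lambda^{1/2}z,\xi)$. Put
$$m_{ij}=E[\Delta^\circ_{ji}z_iz_j],\qquad v_{ij}=E[(\Delta^\circ_{ji})^2],\qquad h_{ij}=\frac{\lambda_i-\lambda_j}{\sqrt{\lambda_i\lambda_j}}.$$
The usual small-step calculation [5, 14] takes the following form for our class.

**Theorem 2** *For every admissible rule,*
$$e_{ij}=\frac{1+v_{ij}}{2h_{ij}m_{ij}}\ge\frac1{h_{ij}}\quad\text{if }m_{ij}>0, \tag{5}$$
*and $e_{ij}=\infty$ otherwise.*

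Accordingly, we define the *loss* of a rule as
$$\rho(\Delta)=\max_{1\le i<j\le K}h_{ij}e_{ij}.$$
For the MS rule, $\Delta^\circ_{ji}=M_{ij}z_iz_j$ when $i<j\le K$. Its loss is therefore
$$\rho(M)=\max_{i<j}\frac{1+E[M_{ij}^2]}{2E[M_{ij}]}, \tag{6}$$
understood as infinite if some mean is not positive.

The choice $M=S$, a whitened form of the rule in [4], has loss one. Thus all the bounds $1/h_{ij}$ with $j\le K$ are attained together. It follows that $\rho(\Delta)$ is the smallest factor within which $\Delta$ is optimal for every nonnegative weighted sum of these errors.

The pairs with $j>K$ do not depend on $M$. For them the MS rule gives $h_{ij}e_{ij}=(1+\mu^2\lambda_j)/(2\mu\sqrt{\lambda_j})$. This equals one if the minor eigenvalues coincide and $\mu=\lambda_N^{-1/2}$.

### 2.3. The Least Loss at a Given Rank

Xu's rule also obeys (6), with the non-random rank-two matrix $M_{ij}=(a_i-a_j)\sqrt{\lambda_i\lambda_j}$.

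**Theorem 3** *A non-random skew-symmetric $M$ of rank at most $r$ has $\rho(M)\ge K^{1/(2r)}/3$. If $r=2$, then $\rho(M)\ge\sqrt K/4$. In particular, rule (1) has loss at least $\sqrt K/4$ for every $D$ and $\Lambda$.*

Drawing $D$ at random does not help, since $\rho(M)\ge\rho(E[M])$ and the mean still has rank two. A general random matrix of rank two, however, can have a mean of high rank.

Define
$$\Psi(\rho)=\rho\left(\pi-\arcsin\frac1\rho\right)-\frac\pi2,\qquad\rho\ge1.$$
This function increases from $0$ to $\infty$. Our main result is the following.

**Theorem 4** *Let $\rho^*$ be the infimum of the loss over all admissible rules of rank at most $r$, where the rules may depend on $\Lambda$. Then*
$$\rho^*=(1+o(1))\,\Psi^{-1}\!\left(\frac{2\ln K}{\pi\sqrt r}\right)\qquad(K\to\infty), \tag{7}$$
*uniformly in even $r\ge2$, in $N\ge K$, and in $\Lambda$. The right-hand side is attained by MS rules in which the law of $M$ depends only on $K$ and $r$.*

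Since $\Psi(\rho)=\pi\rho+O(1)$, we obtain
$$\rho^*\sim\frac{2\ln K}{\pi^2\sqrt r}\qquad\text{when } r=o(\ln^2K). \tag{8}$$
At the rank of Xu's rule, the loss can therefore be reduced from at least $\sqrt K/4$ to $(\sqrt2/\pi^2+o(1))\ln K$, and no further. For a prescribed loss $\rho>1$, the necessary and sufficient rank is asymptotic to $(2\ln K/(\pi\Psi(\rho)))^2$.

## 3. EXAMPLES

### 3.1. Modulation by One Sinusoid

The construction behind (7) is designed to reach the exact constant, and its error terms decay slowly. A simpler rule already has the right order at rank two.

Let $S_n$ be the $n\times n$ matrix with entries $\mathrm{sgn}(j-i)$, and let $\omega_k=(2k-1)\pi/n$. Summing a geometric series shows that $(e^{\mathrm i\omega_kj})_j$ is an eigenvector of $S_n$ with eigenvalue $\mathrm i\cot(\omega_k/2)$; cf. [8]. Hence
$$\frac2n\sum_{1\le k\le n/2}\cot(\omega_k/2)\sin(\omega_kd)=1,\qquad d=1,\dots,n-1. \tag{9}$$
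The nonzero singular values are these cotangents, each taken twice. Since $\cot u\le1/u$, the $r$ largest of them satisfy, for even $r$,
$$\sum_{k\le r}\sigma_k(S_n)\le\frac{4n}\pi\sum_{k\le r/2}\frac1{2k-1}\le\frac{2n}\pi(2+\ln r). \tag{10}$$

Take $n=K$ and $\nu_K=\|S_K\|_*/K$, where $\|\cdot\|_*$ is the sum of the singular values. Draw $\omega=\omega_k$, $1\le k\le K/2$, with probability $2\cot(\omega_k/2)/(K\nu_K)$, and set
$$M_{ij}=\sin\omega(j-i).$$
This matrix has rank two, and (9) gives $E[M_{ij}]=1/\nu_K$ for $i<j$. Therefore
$$\rho(M)\le\nu_K\le\frac2\pi(2+\ln K).$$
For all $K\ge512$ this is smaller than $\sqrt K/4$.

Equal mean gains cannot reach (8). If $E[M]=gS_K$, the inequality $\|M\|_*\le\sqrt r\|M\|_F$ forces $E[M_{ij}^2]\ge g^2\nu_K^2/r$ for some pair. The loss is then at least $\nu_K/\sqrt r\sim2\ln K/(\pi\sqrt r)$, which is $\pi$ times (8).

### 3.2. Total Error for a Geometric Spectrum

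The gain over (1) is not confined to one pair. Let $K=N$ and $\lambda_i=e^{-i/K}$, so that $h_{ij}$ is of order $(j-i)/K$. The least possible value of $\sum_{i<j}e_{ij}$ is of order $K^2\ln K$, and the rule of Section 3.1 achieves $O(K^2\ln^2K)$.

For rule (1), we have $e_{ij}=(M_{ij}+M_{ij}^{-1})/(2h_{ij})$, with $M_{ij}$ of order $a_i-a_j$. Let $k=\lceil K/3\rceil$ and $\alpha=a_k-a_{K+1-k}$, and let $c>0$ denote an absolute constant. For large $K$, the pairs $(i,i+1)$ with $k\le i\le K-k$ contribute at least $cK^3/\alpha$, by the Cauchy–Schwarz inequality. The pairs with $i\le k$ and $j>K-k$ contribute at least $cK^2\alpha$. The total error is thus at least $2cK^{5/2}$ for every $D$.

### 3.3. Adaptation from Quantized Coefficients

Replace $\hat y_i$ in (3) by $Q_i(y_i)$, where $Q_i$ is an odd quantizer of at most polynomial growth. Scale it so that $E[Q_i(\sqrt{\lambda_i}z_i)^2]=1$, and suppose that $c_i=E[z_iQ_i(\sqrt{\lambda_i}z_i)]>0$. The rule remains admissible, so the lower bound applies. By (5), each $e_{ij}$ with $j\le K$ is multiplied by exactly $1/(c_ic_j)$.

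In particular, $\hat y_i=\mathrm{sgn}(y_i)$ gives the loss $(\pi/2)\rho(M)$. This rule comes within a factor $\pi/2$ of (7) without knowing the eigenvalues. When $K=N$, a decoder that shares the random sequence $M(n)$ can repeat the update, as backward adaptation [1] requires.

## 4. CONCLUSIONS

The least worst-pair loss of admissible rules under slow isotropic drift has been found, asymptotically in $K$, at every rank. Fixed weights of rank two lose at least $\sqrt K/4$. Modulated weights lose only a logarithm, and neither nonlinearity nor randomization removes it.

The lower bound concerns the rank of the update and is not an operation count. It does not cover trackers with additional state, or the rules of [1] with $p\ne1$, which violate (A1). Whether a rank-two rule can achieve a summed error of order $K^2\ln K$ in Section 3.2 is left open.

## 5. APPENDIX: PROOFS

### 5.1. Proof of Theorem 1

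Take any $A=\mathrm{diag}[a_1,\dots,a_K]$ with $a_1>\cdots>a_K>0$. Along (4), Brockett's function $\mathrm{tr}[AC]$ [15] has derivative
$$2\sum_{i<j}(a_i-a_j)\Gamma_{ij}C_{ij}^2+2\mu\sum_ia_i\lambda_i^{-1/2}\|(I-UU^T)Ru_i\|^2.$$
This is nonnegative, and it vanishes exactly at the frames of eigenvectors, which are fixed points. LaSalle's principle gives the first assertion.

Complete such a frame to an orthonormal eigenbasis with eigenvalues $\lambda'_1,\dots,\lambda'_N$. In the rotation angles of the planes $(i,j)$, where $i\le K$ and $i<j$, the linearization of (4) is diagonal. Its entries are positive multiples of $\lambda'_j-\lambda'_i$. All are negative at the ordered PCs. At any other frame, the first $i$ with $\lambda'_i\ne\lambda_i$ gives a positive entry. ∎

### 5.2. Proof of Theorem 2

In this subsection, constants may depend on the rule, on $\Lambda$, and on $t$. Put $V(n)=P^T(n)U(n)$. By (A1)–(A3),
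$$V(n+1)=V(n)+\varepsilon\big\{\Delta(V(n),\Lambda^{1/2}z(n),\xi(n))-B(n)V(n)\big\}+\varepsilon^2Y(n), \tag{11}$$
where $Y(n)$ has uniformly bounded moments of each order.

Let $f(V)=E[\Delta(V,\Lambda^{1/2}z,\xi)]$. Every $V$ near $I_*$ equals $e^\Theta I_*$ for a skew-symmetric $\Theta=O(\|V-I_*\|)$. By (A2),
$$f(V)=e^\Theta E[\Delta(I_*,e^{-\Theta}\Lambda^{1/2}z,\xi)].$$
The expectation depends on $\Theta$ only through a Gaussian density. It is therefore smooth by (A3), and so are the second moments of $\Delta$. The first-order change of the log-density at the point $\Lambda^{1/2}z$ is $-\sum_{k<l}\Theta_{lk}h_{kl}z_kz_l$.

Apply (A2) with $O=\mathrm{diag}[s_1,\dots,s_N]$ and $\Sigma=\mathrm{diag}[s_1,\dots,s_K]$, where $s_k=\pm1$. It shows that replacing $z$ by $Oz$ multiplies $\Delta^\circ_{ji}$ by $s_is_j$. Also $\Delta^\circ_{ii}=0$ by (A1). Hence $f(I_*)=0$, and for $i<j$ and $k<l$ we have $E[\Delta^\circ_{ji}z_kz_l]=0$ unless $(k,l)=(i,j)$. Since $f$ is bounded, it follows on the whole manifold that
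$$f(V)=O(\|V-I_*\|),\qquad f_{ji}(V)=-h_{ij}m_{ij}V_{ji}+O(\|V-I_*\|^2).$$

For $n\le t/\varepsilon$, the accumulated martingale part of (11) has $L^4$ norm $O(\varepsilon\sqrt n)$ by Burkholder's inequality. Gronwall's inequality then gives $\|V(n)-I_*\|_{L^4}=O(\sqrt\varepsilon)$. The $(j,i)$ entry of the braces in (11) has conditional second moment $v_{ij}+1+O(\|V(n)-I_*\|)$. Squaring that entry of (11), we obtain
$$E[V_{ji}^2(n+1)]=(1-2\varepsilon h_{ij}m_{ij})E[V_{ji}^2(n)]+\varepsilon^2(1+v_{ij})+O(\varepsilon^{5/2}).$$

Thus $\varepsilon^{-1}E[V_{ji}^2(\lfloor t/\varepsilon\rfloor)]$ tends to the solution of
$$u'=-2h_{ij}m_{ij}u+1+v_{ij},\qquad u(0)=0.$$
Letting $t\to\infty$ gives the value of $e_{ij}$. The inequality in (5) follows from $v_{ij}\ge m_{ij}^2$. ∎

### 5.3. Proof of Theorem 3

Assume $\rho=\rho(M)<\infty$. By (6), $1/(2\rho)\le M_{ij}\le2\rho$ for $i<j$. In the maximum norm, the rows of $M$ have length at most $2\rho$. Rows $i<j$ differ by at least $1/(2\rho)$ in column $j$. Comparing volumes in the row space gives $K\le(1+8\rho^2)^r\le(3\rho)^{2r}$.

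If $r=2$, write $M_{ij}=\det(w_i,w_j)$ with $w_i\in\mathbb R^2$. Let $M_{kl}$ be the largest entry. By Cramer's rule, every $\pm w_i$ lies in the parallelogram $[-1,1]w_k+[-1,1]w_l$, whose area is at most $8\rho$.

The points $w_1,\dots,w_K,-w_1,\dots,-w_K$ go once around the origin in this order. Consecutive points form with the origin $2K$ triangles with disjoint interiors, each of area at least $1/(4\rho)$. Hence $K/(2\rho)\le8\rho$. ∎

### 5.4. Proof of Theorem 4: Lower Bound

Put
$$L=\ln K,\qquad\kappa=\frac2{\pi\sqrt r},\qquad\rho_0=\Psi^{-1}(\kappa L).$$
For $\rho\ge1$, let $b=\sqrt{\rho^2-1}$, and let $\gamma(F)=\rho-\sqrt{b^2-F^2}$ for $0\le F\le b$. The substitution $F=b\sin u$ gives
$$\int_0^b\frac{dF}{\gamma(F)}=-\frac\pi2+\rho\int_0^{\pi/2}\frac{du}{\rho-b\cos u}=\Psi(\rho). \tag{12}$$
We also have $\Psi(1)=0$, $\Psi(\rho)\le\pi\rho$, and $\Psi'(\rho)=\pi-\arctan(1/b)+1/b\ge\pi$. Consequently,
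$$\kappa L/\pi\le\rho_0\le1+\kappa L/\pi. \tag{13}$$

We first treat random matrices, and then reduce general rules to them.

**Lemma 1** *Let $M$ be a square-integrable random skew-symmetric $K\times K$ matrix of rank at most $r$, where $r\ge2$ is even. If $\rho(M)\le\rho<\infty$, then*
$$\Psi(\rho)\ge\kappa\big[\ln(K/3)-(2+\ln r)(1+2\ln2\rho)\big].$$

*Proof.* The hypothesis says that
$$1+E[M_{ij}^2]\le2\rho E[M_{ij}],\qquad i<j. \tag{14}$$
Let $T$ send each coordinate vector to the next one, and the last to minus the first. The map $M\mapsto T^TMT$ preserves rank and permutes the entries above the diagonal. Its $K$th power is the identity. Apply an independent, uniformly random power of this map. The inequalities (14) are preserved, so we may assume that $E[M_{ij}]=m_{j-i}>0$ for $i<j$.

For $2\le n\le K$, let $X$ be the leading $n\times n$ block of $M$, and let
$$g_n=\frac2{n(n-1)}\sum_{d=1}^{n-1}(n-d)m_d$$
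be its average gain. Summing (14) over the block gives
$$E\|X-g_nS_n\|_F^2\le n(n-1)(2\rho g_n-1-g_n^2).$$
In particular $\rho-b\le g_n\le\rho+b$. With $\psi(g)=\sqrt{b^2-(\rho-g)^2}$, we get $E\|X-g_nS_n\|_F\le n\psi(g_n)$.

Let $\Pi$ be the orthogonal projector onto the range of $X$. Then $X=g_n\Pi S_n+\Pi(X-g_nS_n)$, and $\Pi$ has rank at most $r$. By (10),
$$E\|X\|_*\le\frac{2n}\pi(2+\ln r)g_n+n\sqrt r\,\psi(g_n). \tag{15}$$
Hilbert's inequality [16] states that the matrix with entries $1/(j-i)$ and zero diagonal has operator norm at most $\pi$. Pairing this matrix with $X$ gives
$$E\|X\|_*\ge\frac{2n}\pi\sum_{d=1}^{n-1}\Big(\frac1d-\frac1n\Big)m_d=\frac{2n}\pi\Big(\sum_{k=2}^{n-1}\frac{g_k}{k+1}+\frac{g_n}2\Big). \tag{16}$$
To check the equality, consider the coefficient of $m_d$ in the last parentheses. It equals $1/(d(d+1))$ at $n=d+1$, and it grows by $1/(n(n+1))$ when $n$ is replaced by $n+1$.

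Put $F_n=\kappa\sum_{k=2}^ng_k/(k+1)$, $F_1=0$, and $\eta=\kappa(2+\ln r)$. By (15) and (16),
$$F_n\le\psi(g_n)+\eta g_n. \tag{17}$$
On the other hand,
$$\kappa\ln\frac K3\le\sum_{n=2}^K\frac{F_n-F_{n-1}}{g_n}=\int_{\rho-b}^\infty\ \sum_{n:\,g_n\le g}(F_n-F_{n-1})\,\frac{dg}{g^2}.$$
If the inner sum is not empty, it is at most $F_n$ for the largest $n$ occurring in it. By (17), it is therefore at most
$$\psi(\min\{g,\rho\})+\eta\min\{g,\rho+b\}.$$
The function $\gamma$ is the inverse of $\psi$ on $[\rho-b,\rho]$. Hence, by Fubini's theorem and (12), the first term integrates to $\Psi(\rho)$. Since $(\rho-b)(\rho+b)=1$, the second integrates to $\eta(1+2\ln(\rho+b))$. Finally, $\rho+b\le2\rho$. ∎

**Lemma 2** *Suppose that an admissible rule has rank at most $r$ and loss $\rho$. Let $J$ be an integer with $2\rho^2<J\le K/2$. Then there is a square-integrable random skew-symmetric matrix $M$ of size $\lfloor K/J\rfloor$ and rank at most $r$ such that*
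$$\rho(M)\le\frac{\rho}{1-\rho\sqrt{2/J}}.$$

*Proof.* The $K\times K$ matrix $\Omega_{ij}=\Delta^\circ_{ji}$ is skew-symmetric and has rank at most $r$. Take $\lfloor K/J\rfloor$ consecutive blocks of $J$ indices. Let $z^{(k)}\in\mathbb R^K$ agree with $z$ on block $k$ and vanish elsewhere. Define
$$M_{kl}=\frac{(z^{(k)})^T\Omega\,z^{(l)}}{J\,\|z^{(k)}\|\,\|z^{(l)}\|}.$$
This matrix is also skew-symmetric and has rank at most $r$.

Fix $k<l$. Let $\bar m$ and $\bar v$ be the averages of $m_{ij}$ and $v_{ij}$ over $i$ in block $k$ and $j$ in block $l$. Theorem 2 gives $1+\bar v\le2\rho\bar m$, and the Cauchy–Schwarz inequality gives $E[M_{kl}^2]\le\bar v$.

Moreover, $\bar m=E[\tau M_{kl}]$, where $\tau=\|z^{(k)}\|\|z^{(l)}\|/J$. The norm of a standard Gaussian vector has variance at most one. Thus $E[\tau]\ge1-1/J$, and $E[(\tau-1)^2]=2-2E[\tau]\le2/J$. It follows that
$$1+\bar v\le2\rho E[M_{kl}]+2\rho\sqrt{2\bar v/J}\le2\rho E[M_{kl}]+\rho\sqrt{2/J}\,(1+\bar v).$$
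Rearranging proves the lemma. ∎

Now consider an admissible rule of rank at most $r$ and loss $\rho$. We may assume $\rho\le\rho_0$. If $r>L^3$, then $\rho_0\le1+L^{-1/2}$ by (13), and $\rho\ge1$ suffices.

Let $r\le L^3$. For large $K$ we have $\rho\le L$. Apply Lemma 2 with $J=\lceil L^4\rceil$, and then Lemma 1. For a number $\rho'=\rho(1+O(1/L))$, we obtain
$$\Psi(\rho')\ge\kappa\big(L-O(\ln^2L)\big)=\Psi(\rho_0)-O(\kappa\ln^2L).$$
Since $\Psi'\ge\pi$ and $\kappa\le\pi\rho_0/L$, this gives $\rho\ge\rho_0(1-O(L^{-1}\ln^2L))$. All the constants are absolute. ∎

### 5.5. Proof of Theorem 4: Upper Bound

The plan is to make (17) nearly tight at every scale, using sinusoids on rarely occurring intervals of many lengths. Fix $0<\delta<1$. Put $\rho=(1+\delta)\rho_0$, and define $b$ and $\gamma$ from this $\rho$. In this subsection, constants depend only on $\delta$, and $K$ is large.

*The gain profile.* The function $\gamma$ satisfies
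$$1+\gamma(F)^2+F^2=2\rho\gamma(F),\qquad\frac{1+F^2}{2\rho}\le\gamma(F)\le\frac{1+F^2}\rho. \tag{18}$$
Define $F_*$ by $\arctan F_*=\arctan b-\delta/4$. Since $b\ge\delta$, we have $0<F_*\le4/\delta$ and $b-F_*\ge\delta/4$. Thus $F_*/b$ is bounded away from one. Also $b/\rho$ is bounded away from zero. Hence $\gamma'(F)=O(1/\rho)$ on $[0,F_*]$.

By (12), (18), and $\Psi'\ge\pi$,
$$\int_0^{F_*}\frac{dF}{\gamma(F)}\ge\Psi(\rho)-\frac{\rho\delta}2\ge\Psi(\rho_0)+(\pi-1)\delta\rho_0\ge\kappa L.$$
The solution of $F'(s)=\kappa\gamma(F(s))$ with $F(0)=0$ therefore stays in $[0,F_*]$ for $0\le s\le L$. Set $g(s)=\gamma(F(s))$ on $[0,L]$, and extend $g$ continuously by constants. It is nondecreasing. By (13) and (18),
$$\frac1{2\rho}\le g=O(1/\rho),\qquad|g'|=O\Big(\frac1{\rho L}\Big),\qquad F(s)=\kappa\int_0^sg=O(1)\quad(0\le s\le L). \tag{19}$$

*A random matrix of rank two.* We use the integer levels $\ell$ with $-\ln L\le\ell\le L+\ln L$. There are at most $2L$ of them. Put
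$$q=L^{-3/2},\qquad\alpha_\ell=\frac2\pi g(\ell),\qquad n_\ell=Le^\ell.$$
At level $\ell$, divide the real line into cells of length $n_\ell$, with a uniformly random offset. Mark each cell with probability $q$. Give it a uniform phase $\chi$ and a frequency $\omega$ such that $\ln\omega$ is uniform on $[-\ell,1-\ell]$. All these choices are independent.

Assign each index $i\in\{1,\dots,K\}$ to the marked cell of highest level that contains it. Using the data of that cell, put
$$w_i=\sqrt{\alpha_\ell/q}\,\big(\cos(\omega i+\chi),\ \sin(\omega i+\chi)\big).$$
If there is no such cell, put $w_i=0$. The matrix $Z_{ij}=\det(w_i,w_j)$ is bounded, skew-symmetric, and of rank at most two.

Fix $i<j$, and let $d=j-i$ and $s=\ln d\in[0,L]$. If both indices are assigned to one cell of level $\ell$, then $Z_{ij}=(\alpha_\ell/q)\sin\omega d$. If they are assigned to different cells, of levels $\ell$ and $\ell'$, the phases are independent. In that case $Z_{ij}$ has conditional mean zero and conditional second moment $\alpha_\ell\alpha_{\ell'}/(2q^2)$.

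*The mean.* The two indices are assigned to one cell of level $\ell$ with probability $q(1-d/n_\ell)_+\,\zeta_\ell$. Here $\zeta_\ell\ge1-4Lq$ is the probability that neither lies in a marked cell of higher level. Thus
$$E[Z_{ij}]=\sum_\ell\alpha_\ell(1-d/n_\ell)_+\,\zeta_\ell\,I_\ell,\qquad I_\ell=\int_{e^{s-\ell}}^{e^{s-\ell+1}}\frac{\sin u}u\,du.$$
We have $|I_\ell|\le2e^{-|s-\ell|}$, by $|\sin u|\le u$ for $\ell\ge s$ and by the second mean value theorem for $\ell<s$. Also $\sum_{\ell\in\mathbb Z}I_\ell=\pi/2$.

Replacing $\zeta_\ell$ by one costs $O(L^{-1/2}/\rho)$. So does replacing $(1-d/n_\ell)_+$ by one, because $\min\{1,d/n_\ell\}\le L^{-1/2}e^{(s-\ell)/2}$. By (19), replacing $\alpha_\ell$ by $2g(s)/\pi$ and then adding the missing levels costs $O(1/(\rho L))$. Therefore
$$E[Z_{ij}]=g(s)\big(1+O(L^{-1/2})\big). \tag{20}$$

*The second moment.* A common cell requires $\ell>s-\ln L$. Common cells therefore contribute at most
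$$\sum_{\ell>s-\ln L}\frac{\alpha_\ell^2}q\min\{1,e^{2(s-\ell+1)}\}=O\Big(\frac{L^{3/2}\ln L}{\rho^2}\Big). \tag{21}$$

Suppose next that $i$ and $j$ are assigned to different cells, of levels $\ell$ and $\ell'$. Both cells must be marked. By the priority given to higher levels, the grid of level $\max\{\ell,\ell'\}$ must also separate $i$ from $j$. This has probability at most
$$q^2\min\{1,d/n_{\max\{\ell,\ell'\}}\}\le q^2t_\ell t_{\ell'},\qquad t_\ell=\min\{1,e^{(s-\ell)/2}\}.$$
By (19), $\sum_\ell\alpha_\ell t_\ell\le\frac2\pi\int_0^sg+O(\rho^{-1}\ln L)$. Different cells thus contribute at most
$$\frac12\Big(\sum_\ell\alpha_\ell t_\ell\Big)^2\le\frac12\Big(\sqrt r\,F(s)+O\Big(\frac{\ln L}\rho\Big)\Big)^2. \tag{22}$$

*Rank $r$.* Let $M$ be the average of $r/2$ independent copies of $Z$. Its rank is at most $r$, and its mean is given by (20). By (13), $\rho\sqrt r\ge2L/\pi^2$. Hence (19)–(22) give
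$$E[M_{ij}^2]\le(E[Z_{ij}])^2+\frac2rE[Z_{ij}^2]\le g(s)^2+F(s)^2+O(L^{-1/2}\ln L).$$
By (18), $1+g(s)^2+F(s)^2=2\rho g(s)$. Substituting in (6), we conclude that
$$\rho(M)\le(1+\delta)\rho_0\big(1+O(L^{-1/2}\ln L)\big),$$
uniformly in $r$. The MS rule with this $M$ has the same loss for every $N$ and $\Lambda$. Letting $\delta$ tend to zero sufficiently slowly with $K$ completes the proof. ∎
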